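# The Price of Classification Noise for Arbitrary Learners: an Information-Theoretic Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some learner reaches error $\epsilon$ from $m$ correctly labeled examples. We determine the error that can then be guaranteed from $\kappa m/(1-2\eta)^2$ examples with classification noise of rate $\eta$, assuming nothing about the learner, the target or the distribution. For large $m$ and $\eta\ge1/4$, the worst case is $\epsilon$ plus an excess of order
$$\epsilon\sqrt{\frac1\kappa\ln\Big(1+\frac1{\kappa\epsilon}\Big)}+e^{-\Theta(\kappa)},$$
up to a factor $\ln(e+\kappa\epsilon)$. In particular, for error $O(\epsilon)$, the $\ln(1/\epsilon)$ factor found by Gentile and Helmbold is the largest that any learning problem can incur. We also find its leading constant.

## 1 Introduction

How many noisy examples does it take to replace a clean one? Gentile and Helmbold [5] showed that the answer can grow with the desired accuracy. Under the classification noise of Angluin and Laird [1], learning unions of intervals to error $\epsilon$ takes $\Omega(\ln(1/\epsilon))$ times as many examples as in the noise-free case. This leaves open whether other problems suffer more.

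Later work has sharpened the minimax rates of VC classes under bounded noise [11, 18], under Tsybakov noise [6], and in the agnostic model [12]. These rates concern the hardest distribution for a class. A learner may do far better by exploiting a known distribution [2], a family of distributions, or a relation between the distribution and the target. The minimax rates do not say how much of that advantage survives the noise.

This paper compares the noisy and noise-free settings directly. We start from any learner that uses $m$ clean examples. We construct another that uses $n$ noisy examples and succeeds on every target and distribution on which the first succeeds. Write $\kappa=(1-2\eta)^2n/m$ for the normalized overhead.

The best general conversion we know of follows Hopkins et al. [9]: run the learner on all labelings of $m$ instances, and select among the results using further examples. To go from error $\epsilon$ to error $\epsilon+\alpha$, where $\alpha\le\epsilon$, a variance-sensitive analysis of this method gives $\kappa=O(\epsilon/\alpha^2)$. Theorems 7 and 8 give the actual worst-case overhead, for large $m$ and $\eta\ge 1/4$. The upper bounds hold for every $\eta<1/2$.

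| Error with noise | Enumeration | This paper |
|---|---|---|
| $2\epsilon$ | $O(1/\epsilon)$ | $\Theta(\ln(1/\epsilon))$ |
| $\epsilon+\alpha$, with $\epsilon^{3/2}\le\alpha\le\epsilon$ | $O(\epsilon/\alpha^2)$ | $\Theta\big((\epsilon/\alpha)^2\ln(1+\alpha^2/\epsilon^3)\big)$ |
| $\epsilon+\alpha$, with $\alpha<\epsilon^{3/2}$ | $O(\epsilon/\alpha^2)$ | $\sqrt\epsilon/\alpha$, within a factor $O(\ln(2\epsilon^{3/2}/\alpha))$ |

The first row improves on enumeration exponentially. When error $O(\epsilon)$ is acceptable, Theorem 6 also identifies the constant. In the worst case, a clean example is worth
$$\frac{\ln(1/\epsilon)}{(1-2\eta)\ln\frac{1-\eta}{\eta}}$$
noisy ones, to leading order. The last row shows that matching a learner to within $\alpha$ costs about $1/\alpha$, although selecting among its possible outputs would suggest $1/\alpha^2$.

Gentile and Helmbold also allow the test distribution to differ from the sampling distribution. This changes the answer: the worst case becomes quadratic in $m$ (Theorem 9).

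Our proofs use several earlier ideas. The reduction to a finite pool of examples follows Haussler et al. [7]. Replacing erasures by bit flips one coordinate at a time is the argument of Polyanskiy and Wu [15] for an inequality of Samorodnitsky [17]; see [8] for a related comparison concerning linear codes. Bounding covariances by averaging over the number of observed labels is the pinning argument of [13, 16]. The lower bounds use the mutual information method of [5]. For a known distribution and error $O(\epsilon)$, the order $\ln(1/\epsilon)$ can also be derived from local entropy [3, 10]. The main new ingredient is Lemma 4. It charges the effect of a clean training label on a test label to the effect in the opposite direction.

Section 2 fixes the notation, and Section 3 reduces the problem to finite pools. Section 4 proves the comparison inequalities. Section 5 derives the sample size bounds and constructs the problems that match them.

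## 2 Definitions and notation

All logarithms are natural and all functions are measurable. We use $\mathcal H$ for the binary entropy and $I$ for mutual information. The chain rule and the inequalities of Fano and Pinsker can be found in [4].

A *source* $\mathcal Z$ is a distribution on $\mathcal X\times\{0,1\}$. A concept together with a distribution on $\mathcal X$ defines a source, but we also permit random labels. A *learning function* maps a sample of fixed size and its own randomization to a hypothesis $\mathcal X\to\{0,1\}$. Classification noise flips each training label independently with probability $\eta<1/2$. As in [5], the rate $\eta$ is known and computation is unrestricted.

**Definition 1** *Let $\mathrm{err}_\eta(A,\mathcal Z)$ be the probability that $A$, trained on i.i.d. examples from $\mathcal Z$ with noise rate $\eta$, mispredicts the clean label of an independent example from $\mathcal Z$. For $\epsilon>0$ set*
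$$\mathcal E_\eta(\epsilon,m,n)=\sup_A\ \inf_B\ \sup\{\mathrm{err}_\eta(B,\mathcal Z):\ \mathrm{err}_0(A,\mathcal Z)\le\epsilon\}.$$
*Here $A$ ranges over learning functions with $m$ examples on any domain, and $B$ over those with $n$ examples on the same domain.*

An upper bound on $\mathcal E_\eta$ thus applies to every set of sources. This includes distribution-free and fixed-distribution learning of any concept class.

We write
$$\theta=1-2\eta,\qquad D=\theta\ln\frac{1-\eta}{\eta},\qquad g(p)=\min(p,1-p),$$
$$\Gamma(\epsilon,\kappa)=\epsilon\sqrt{\frac1\kappa\ln\Big(1+\frac1{\kappa\epsilon}\Big)}.$$
A bit that equals 1 with probability $p$ has mutual information
$$f(p)=\mathcal H(\eta+\theta p)-\mathcal H(\eta)$$
with its noisy copy. Define $\phi(\lambda)=\max_p\,(\lambda\mathcal H(p)-f(p))$.

**Lemma 1** *Let $0<\eta<1/2$.*

1. *$\theta^2g(p)\le f(p)\le Dg(p)$. If $\eta\ge1/4$ then $D\le2.2\,\theta^2$.*
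2. *$\phi(\lambda)\le\lambda e^{-\theta^2/\lambda}$ for all $\lambda>0$.*
3. *For $0<\sigma<1$ there is $\lambda_0(\eta,\sigma)>0$ such that $\phi(\lambda)\le\lambda e^{-(1-\sigma)D/\lambda}$ for $0<\lambda\le\lambda_0$.*

*Proof.* See the appendix. □

## 3 Exchangeability and the reduction to pools

**Definition 2** *A* pool *is an exchangeable sequence $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})$ that takes finitely many values, with $Y_i\in\{0,1\}$. Let $\hat Y_i$ be the noisy copy of $Y_i$. For $s+u\le n$ and $F:[0,1]\to\mathbb R$, put*
$$p_{s,u}=\Pr(Y_{n+1}=1\mid X^{n+1},\hat Y_1,\dots,\hat Y_s,Y_{s+1},\dots,Y_{s+u})$$
*and $[F](s,u)=E\,F(p_{s,u})$. We abbreviate $[g]$ to $b$.*

Thus $b(s,u)$ is the least probability of mispredicting a fresh label from all the instances, $s$ noisy labels and $u$ clean labels. By exchangeability, any choice of distinct positions gives the same value of $[F](s,u)$. If $F$ is concave, Jensen's inequality shows that $[F]$ is nonincreasing in both arguments.

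**Lemma 2** *Let $m\le n$, and let $G$ be concave and nondecreasing on $[0,\infty)$. If $b(n,0)\le G(b(0,m))$ in every pool, then $\mathcal E_\eta(\epsilon,m,n)\le G(\epsilon)$ for every $\epsilon>0$.*

*Proof.* Choose a nondecreasing affine function $L\ge G$ with $L(\epsilon)=G(\epsilon)$. Given $A$, we construct $B$ such that
$$\mathrm{err}_\eta(B,\mathcal Z)\le L(\mathrm{err}_0(A,\mathcal Z))\quad\text{for all }\mathcal Z. \tag{1}$$
Since $L$ is affine, $B$ can begin by drawing the randomization of $A$. We may therefore assume that $A$ is deterministic.

For $x\in\mathcal X^{n+1}$ and $y\in\{0,1\}^{n+1}$, choose a uniform ordered tuple of $m+1$ distinct indices. Let $\ell(x,y)$ be the probability that $A$, trained on the first $m$ of these examples, mispredicts the last.

Fix $x$ and consider the following finite game. The adversary chooses $y$, and an index $J$ is drawn uniformly. The predictor sees $J$ and noisy copies of all $y_i$ with $i\ne J$. It guesses $y_J$ and pays the indicator of a mistake minus $L(\ell(x,y))$.

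Let $Y$ be a mixed strategy of the adversary, and let $\pi$ be an independent uniform permutation. The sequence $(\pi(i),Y_{\pi(i)})_{i\le n+1}$ is a pool. In it, $b(n,0)$ is the predictor's least mistake probability and $b(0,m)\le E\,\ell(x,Y)$. The best response therefore pays at most $G(E\ell)-L(E\ell)\le0$.

By the minimax theorem, one randomized predictor has expected payment at most 0 against every $y$. We choose it as a function of the vector $\ell(x,\cdot)$. This vector takes finitely many values, so the choice is measurable.

To label a test instance, $B$ inserts it into its sample at a uniform position $J$ and follows this predictor. The resulting $n+1$ examples are i.i.d. and independent of $J$. Hence $E\ell=\mathrm{err}_0(A,\mathcal Z)$, and (1) follows. □

## 4 Bounding $b(n,0)$ as a function of $b(0,m)$

Throughout this section we fix a pool, a rate $\eta>0$, positive integers $m,n_1\le n$, and $\lambda\in(0,1]$. Set
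$$\delta=\Pr(\mathrm{Bin}(n_1,\lambda)<m).$$
We compare a noisy label with a clean label that is shown only with probability $\lambda$. A first comparison, through mutual information, controls the error up to a constant factor.

**Lemma 3** *If $n_1<n_2\le n$, then*
$$b(n_2,0)\le\frac{n_2}{(n_2-n_1)\theta^2}\Big(D\,(b(0,m)+\delta)+\phi(\lambda)\Big).$$

*Proof.* All posteriors and information quantities are conditional on $X^{n+1}$. Let $Y$ be the vector of all clean labels. Independently for each $i\le n_1$, let $T_i$ equal $Y_i$ with probability $\lambda$ and be blank otherwise. Put
$$O_j=(\hat Y_1,\dots,\hat Y_j,T_{j+1},\dots,T_{n_1}).$$
The vectors $O_j$ and $O_{j-1}$ differ only in coordinate $j$. If $p$ is the posterior of $Y_j$ given their common coordinates, the chain rule gives
$$I(Y;O_j)-I(Y;O_{j-1})=E[f(p)-\lambda\mathcal H(p)]\ge-\phi(\lambda).$$
Summing over $j$ yields
$$I(Y;\hat Y^{n_1})\ge I(Y;O_0)-n_1\phi(\lambda). \tag{2}$$

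With probability $1-\delta$, independently of the pool, $O_0$ shows at least $m$ labels. Any $Y_j$ can therefore be predicted from $O_0$ with error at most $b(0,m)+\delta$. Since the noise is memoryless, part 1 of Lemma 1 gives
$$\begin{aligned}I(Y;\hat Y^{n_2})&\le I(Y;O_0)+\sum_{j\le n_2}I(Y_j;\hat Y_j\mid O_0)\\&\le I(Y;O_0)+n_2D\,(b(0,m)+\delta).\end{aligned} \tag{3}$$
Finally,
$$I(Y;\hat Y^{n_2})-I(Y;\hat Y^{n_1})=\sum_{s=n_1}^{n_2-1}[f](s,0)\ge(n_2-n_1)\theta^2\,b(n_2,0).$$
Subtracting (2) from (3) completes the proof. □

To remove the constant factor we compare the errors themselves. The obstacle is the corner of $g$ at $1/2$. A clean label can move a posterior across the corner when a noisy label cannot. We therefore smooth the corner, and use a second function to pay for the remaining loss.

Fix $w>0$ and $\Lambda\ge1$, and put
$$\beta=1+\frac1\Lambda,\qquad k=\frac{\theta^2}{32\lambda},\qquad t(p)=|p-\tfrac12|+w.$$
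The smoothed error is
$$r(p)=\int_{|p-1/2|}^{1/2}\Big(1-\Big(\frac w{z+w}\Big)^\beta\Big)dz.$$
It satisfies $|r'|\le1$ and $r''(p)=-\beta w^\beta/t(p)^{\beta+1}$. The function $(w/(z+w))^\beta$ decreases in $z$, and its average over $[0,1/2]$ is at most $2w\Lambda$. Consequently
$$(1-2w\Lambda)\,g\le r\le g. \tag{4}$$

The second function, $\psi$, is defined by
$$\omega(z)=\frac1{z\max(1,kz)^{1/\beta}},\qquad \Psi(y)=\int_0^\infty\min(y,z)\,\omega(z)\,dz,$$
$$\psi(p)=\Psi(p)+\Psi(1-p)-\Psi(1).$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi''=-\omega$. Hence $\psi$ is concave, $0\le\psi(p)\le\Psi(g(p))$, and $|\psi''(p)|\ge\omega(g(p))$.

**Lemma 4** *If $s+u\le n-1$, then*
$$[r](s+1,u)\le(1-\lambda)[r](s,u)+\lambda[r](s,u+1)+\frac2{kw}\Big([\psi](s,u)-[\psi](s+1,u)\Big).$$

*Proof.* Condition on the instances, $s$ noisy labels and $u$ clean labels. Let $Y$ and $Y'$ be the labels at two unobserved positions. Denote their conditional means by $p$ and $p'$, and their conditional covariance by $\xi$. Put $v=p'(1-p')$ and $t=t(p)$. Note that $|\xi|\le v\le1/4$. Define three conditional expectations:

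- $Q$ is the decrease of $r(p)$ when $Y'$ is observed.
- $N$ is the decrease of $r(p)$ when $\hat Y'$ is observed.
- $N'$ is the decrease of $\psi(p')$ when $\hat Y$ is observed.

By exchangeability, $EN'=[\psi](s,u)-[\psi](s+1,u)$. It thus suffices to prove
$$\lambda Q\le N+\frac2{kw}N'. \tag{5}$$
All three quantities are nonnegative and vanish when $\xi=0$. Assume $\xi\ne0$.

Each observation changes a posterior by an increment $\Delta$ of mean zero. For concave $F$, the expected decrease is therefore the expectation of
$$F(p)+F'(p)\Delta-F(p+\Delta)=\int_0^{|\Delta|}(|\Delta|-z)\,|F''(p+z\,\mathrm{sgn}\Delta)|\,dz. \tag{6}$$

We first bound $Q$. We have $|r'(p+z)-r'(p)|\le4|z|/t$. For $|z|\ge t/2$ this follows from $|r'|\le1$. For $|z|<t/2$ it follows from $|r''|\le4/t$ on the segment. Thus, for $F=r$, expression (6) is at most $\min(2\Delta^2/t,\,2|\Delta|)$.

Observing $Y'$ changes $p$ by $\xi/p'$ with probability $p'$, and by $-\xi/(1-p')$ otherwise. So $E\Delta^2=\xi^2/v$ and $E|\Delta|=2|\xi|$, which gives
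$$Q\le\min\Big(\frac{2\xi^2}{vt},\ 4|\xi|\Big). \tag{7}$$

We next bound $N$ and $N'$ from below. A noisy label that equals 1 with probability $q$ changes the other posterior by $\theta\xi/q$ or $-\theta\xi/(1-q)$. In either case $|\Delta|\ge\theta|\xi|$. Within distance $t$ of $p$ we have $|r''|\ge(w/t)^\beta/(8t)$. Hence (6) gives
$$N\ge\Big(\frac wt\Big)^\beta\,\frac{\theta|\xi|\min(\theta|\xi|,t)}{16t}. \tag{8}$$
Within distance $\theta|\xi|$ of $p'$ we have $g\le g(p')+v\le4v$. There $|\psi''|\ge\omega(4v)\ge\omega(v)/16$, so
$$N'\ge\theta^2\xi^2\omega(v)/32. \tag{9}$$

Suppose that $(t/w)^\beta\le kv$. By (8) and the definition of $k$,
$$N\ge\lambda\min\Big(\frac{2\xi^2}{vt},\ \frac{2|\xi|}{\theta v}\Big).$$
This is at least $\lambda Q$ by (7), since $\theta v\le 1/4$.

Otherwise $t\ge w\max(1,kv)^{1/\beta}$. Then (7) and (9) give
$$\lambda Q\le\frac{2\lambda\xi^2\omega(v)}{w}\le\frac{64\lambda}{\theta^2w}N'=\frac2{kw}N'.$$
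This proves (5) in both cases. □

**Lemma 5** *If $4n_1\le n$ and $b(2n_1,0)\le y$, then*
$$b(n,0)\le b(0,m)+\delta+2w\Lambda y+\frac{2\Psi(y)}{kw}.$$

*Proof.* Let $U_j\sim\mathrm{Bin}(j,\lambda)$. For $2n_1\le s<3n_1$ and $0\le j\le n_1$, put
$$a_{s,j}=E\,[r](s+n_1-j,\,U_j).$$
For $j<n_1$, Lemma 4 gives
$$a_{s,j}-a_{s,j+1}\le\frac2{kw}\,E\Big([\psi](s+n_1-j-1,U_j)-[\psi](s+n_1-j,U_j)\Big).$$
For fixed $j$, the expectations on the right telescope in $s$. Their sum is at most
$$E\,[\psi](3n_1-j-1,U_j)\le[\psi](2n_1,0)\le\Psi(y).$$
Now sum over the $n_1$ values of $j$ and average over the $n_1$ values of $s$. For some $s$ we obtain
$$a_{s,0}\le a_{s,n_1}+\frac{2\Psi(y)}{kw}.$$
By (4) and monotonicity, $a_{s,n_1}\le b(0,m)+\delta$. For the same reasons, $a_{s,0}\ge[r](n,0)\ge b(n,0)-2w\Lambda y$. □

## 5 Applications

### 5.1 Keeping the error within a constant factor

We begin with the sharp form of the logarithmic cost.

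**Theorem 6** *Let $0<\eta<1/2$ and $0<\gamma<1$.*

1. *There are $C,c>0$, depending only on $\eta$ and $\gamma$, such that for all $\epsilon,m,n$,*
$$\mathcal E_\eta(\epsilon,m,n)\le C\big(\epsilon+e^{-(1-\gamma)Dn/m}+e^{-cm}\big).$$
2. *For all $\epsilon,R>0$, all sufficiently large $m$, and all $n\le Rm$,*
$$\mathcal E_\eta(\epsilon,m,n)\ge\frac\gamma{24}\,e^{-(1+\gamma)DR}.$$

*Proof.* Put $\sigma=\gamma/6$.

1) By enlarging $C$, we may assume that $n/m$ exceeds any given constant depending on $\eta$ and $\gamma$. Take
$$n_2=n,\qquad n_1=\lfloor(1-\sigma)n\rfloor\ge(1-2\sigma)n,\qquad\lambda=(1+\sigma)m/n_1.$$
Then $\lambda\le\min(1,\lambda_0(\eta,\sigma))$ and $(1-\sigma)/\lambda\ge(1-\gamma)n/m$. Part 3 of Lemma 1 gives $\phi(\lambda)\le e^{-(1-\gamma)Dn/m}$. The Chernoff bound gives $\delta\le e^{-\sigma^2m/4}$, and $n_2/(n_2-n_1)\le1/\sigma$. Lemma 3 now bounds $b(n,0)$ by an affine function of $b(0,m)$, and Lemma 2 yields the claim.

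2) Let $q$ be the least power of two with $(1-\sigma)^3\ln q\ge DR$. Then $2\le q\le2e^{(1+\gamma)DR}$. Put $d=\lfloor(1-\sigma)m/q\rfloor$. On $\mathbb F_q^d\times\mathbb F_q$ with the uniform distribution, consider the concepts
$$c_V=\{(a,\langle V,a\rangle):a\in\mathbb F_q^d\},\qquad V\in\mathbb F_q^d.$$
Each has measure $1/q$, and any two differ on measure $2(q-1)/q^2\ge1/q$.

A clean positive example supplies a uniformly random linear equation for $V$. Given $j$ such equations, the probability of a second solution is at most $q^{d-j}$. With probability tending to 1 we have $j\ge(1-\sigma/2)m/q$. Solving the equations therefore achieves error at most $\epsilon$ for large $m$.

Suppose that a noisy learner has error at most $\sigma/(2q)$ on every $c_V$. By Markov's inequality, the concept nearest to its hypothesis is the target with probability at least $1-\sigma$. Let $V$ be uniform. The examples are independent given $V$, and each carries information at most $f(1/q)\le D/q$. Fano's inequality gives
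$$(1-\sigma)\,d\ln q-\ln2\le nD/q\le(1-\sigma)^3\,\frac{m\ln q}{q}.$$
The left side is asymptotic to $(1-\sigma)^2m\ln q/q$, so this fails for large $m$. Hence $\mathcal E_\eta\ge\sigma/(2q)$, which gives the claim. □

Thus any fixed multiple greater than 1 of $m\ln(1/\epsilon)/D$ examples suffices for error $O(\epsilon)$, provided $m\ge c^{-1}\ln(1/\epsilon)$. Any fixed multiple smaller than 1 can leave error $\epsilon^{1-\Omega(1)}$.

**Remark 1** *The bound in part 1 is affine in $\epsilon$. By (1), a single learning function attains it for all values of $\epsilon$ at once.*

### 5.2 Keeping the error within an additive term

The next two theorems are the main result.

**Theorem 7** *There is an absolute constant $C$ such that, for all $0\le\eta<1/2$, $\epsilon>0$, and $m,n$ with $\kappa=\theta^2n/m\ge1$,*
$$\mathcal E_\eta(\epsilon,m,n)\le\epsilon+C\Big(\ln(e+\kappa\epsilon)\,\Gamma(\epsilon,\kappa)+e^{-\kappa/64}+e^{-m/4}\Big).$$

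*Proof.* Write $\Gamma^*(\epsilon,\kappa)=\ln(e+\kappa\epsilon)\Gamma(\epsilon,\kappa)$. Changing its arguments by constant factors changes $\Gamma^*$ by at most a constant factor.

The claim is trivial for $\kappa<64$. If $\eta<1/4$, the learner can flip further labels to bring the rate to $1/4$, which divides $\kappa$ by at most 4. It therefore suffices to treat $\eta\ge1/4$ and $\kappa\ge16$, with $e^{-\kappa/16}$ in place of $e^{-\kappa/64}$.

Take $n_1=\lfloor n/4\rfloor$ and $\lambda=2m/n_1$. Then $\kappa/16\le\theta^2/\lambda\le\kappa/8$. In particular $\lambda\le\theta^2\le 1$ and $k=\Theta(\kappa)$. The Chernoff bound gives $\delta\le e^{-m/4}$. With $\zeta=e^{-\kappa/16}+e^{-m/4}$, Lemmas 1 and 3 show that in every pool
$$b(2n_1,0)\le5\,(b(0,m)+\zeta).$$
Choose, in this order,
$$y=5(\epsilon+\zeta),\qquad\Lambda=\ln(e+ky),\qquad w=\sqrt{\Psi(y)/(k\Lambda y)}.$$
By Lemma 5, the hypothesis of Lemma 2 holds for the concave increasing function
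$$G(x)=x+\delta+10w\Lambda(x+\zeta)+\frac2{kw}\Psi(5(x+\zeta)).$$
We need the following estimate, proved in the appendix.

**Fact 1:** If $\Lambda=\ln(e+ky)$, then $\Psi(y)\le15\,\Lambda\,y\ln(1+1/(ky))$.

It gives
$$\mathcal E_\eta(\epsilon,m,n)\le G(\epsilon)=\epsilon+\delta+4\sqrt{\Lambda y\Psi(y)/k}\le\epsilon+\delta+16\,\Gamma^*(y,k).$$
If $\zeta\le\epsilon$, the last term is $O(\Gamma^*(\epsilon,\kappa))$. Otherwise it is $O(\Gamma^*(\zeta,\kappa))$. In that case $z=\kappa\zeta$ is at least $e^{-\kappa}$, so $\ln^2(e+z)\ln(1+1/z)=O(\kappa)$. Hence $\Gamma^*(\zeta,\kappa)=O(\zeta)$, as required. □

For the lower bound, we hide a message in rare positive labels. These are easy to read without noise and hard to read with it. The message determines small biases elsewhere in the domain.

**Theorem 8** *There is an absolute constant $c>0$ with the following property. Let $1/4\le\eta<1/2$, $0<\epsilon\le1/5$ and $\kappa\ge1$. For all sufficiently large $m$ and all $n\le\kappa m/\theta^2$,*
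$$\mathcal E_\eta(\epsilon,m,n)\ge\epsilon+c\,\big(\Gamma(\epsilon,\kappa)+e^{-3\kappa}\big).$$

*Proof.* We may assume $\kappa\ge11$. Indeed, $\Gamma\le1$, so the case $\kappa=11$ implies the smaller cases with a smaller $c$. Note also that $\Gamma$ increases with $\epsilon$ and that
$$e^{-3\kappa}\le\Gamma(e^{-3\kappa},\kappa)\le2e^{-3\kappa}.$$

If $\epsilon<e^{-3\kappa}$, apply part 2 of Theorem 6 with $\gamma=1/10$ and $R=\kappa/\theta^2$. It gives $\mathcal E_\eta\ge e^{-2.42\kappa}/240\ge2e^{-3\kappa}$, which suffices. From now on assume $\epsilon\ge e^{-3\kappa}$. We must exhibit an excess of $\Omega(\Gamma)$.

*Parameters.* Put $\rho=1/\lceil600\kappa\rceil$. Let $l$ be the least positive integer for which $\mu=\rho/2^{l+1}$ is at most $\epsilon/2$. If $l=1$, then $\mu\ge1/(2404\kappa)$. If $l>1$, then $\mu>\epsilon/4$ and $1/(601\kappa\epsilon)\le2^l\le1/\epsilon$. In both cases
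$$l\mu=\Omega\Big(\epsilon\ln\Big(1+\frac1{\kappa\epsilon}\Big)\Big)\qquad\text{and}\qquad l\le4.5\,\kappa. \tag{10}$$
Choose a rational $\tau$ with
$$\frac1{60}\sqrt{\frac{l\mu}{\kappa\epsilon}}\le\tau\le\frac1{30}\sqrt{\frac{l\mu}{\kappa\epsilon}}.$$
By (10), $\tau\le1/20$. Define $\nu$ by $\mu+\nu(1/2-0.9\tau)=\epsilon$, so that $\epsilon\le\nu\le2.2\,\epsilon<1/2$. Finally let $d=\lfloor m\mu/3\rfloor$. For large $m$ we have $d\ge m\mu/6$.

*The sources.* They are indexed by $V=(V_1,\dots,V_d)$ with $V_j\in\{0,1\}^l$. The domain has three parts, and the distribution on it does not depend on $V$.

- Mass $1/2$ is spread uniformly over *signal points* $(j,a)$, where $j\le d$ and $a\in\{0,1\}^l$. If $a=V_j$, the label is 1 with probability $\rho$. If $a\ne V_j$, the label is 0.
- Mass $\nu$ is spread uniformly over $dl$ *biased points*, one for each bit of $V$. The label equals that bit with probability $1/2+\tau$.
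- The remaining mass lies on one point with label 0.

A hypothesis that disagrees with $V$ on a fraction $x$ of the biased points has error at least
$$\mu+\nu(1/2-\tau)+2\tau\nu x. \tag{11}$$
Equality holds if it predicts 0 on all other points.

*Without noise.* A positive signal example $(j,a)$ reveals $V_j$. The probability that block $j$ has no such example is $(1-\mu/d)^m\le e^{-3}<1/20$. By (11), predicting the revealed bits, and 0 elsewhere, gives error at most $\epsilon$ for every $V$.

*With noise.* Let $V$ be uniform. The information in one example is at most the expected divergence of its label distribution from any reference that does not depend on $V$. Use Bernoulli$(1/2)$ on the biased points and Bernoulli$(\eta)$ elsewhere. The divergence of Bernoulli$(q)$ from Bernoulli$(q_0)$ is at most $(q-q_0)^2/(q_0(1-q_0))$. Hence the whole sample carries information at most
$$n\theta^2\Big(\frac{16}3\mu\rho+4\nu\tau^2\Big)\le m\mu\Big(\frac{16}{1800}+\frac{8.8\,l}{900}\Big)\le0.12\,dl.$$
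The $dl$ bits of $V$ are independent and uniform. Applying Fano's inequality to each, and using the concavity of $\mathcal H$, we get $\ln2-\mathcal H(Ex)\le0.12$ for any learner. Since $\ln2-\mathcal H(1/4)>0.13$, it follows that $Ex\ge1/4$.

By (11), the error averaged over $V$ is at least $\epsilon+0.4\,\tau\nu$. By (10), $\tau\nu=\Omega(\Gamma(\epsilon,\kappa))$. □

Solving Theorems 7 and 8 for the least sufficient $\kappa\ge1$ gives the table in the introduction. For $\kappa\epsilon\le1$ the factor $\ln(e+\kappa\epsilon)$ is bounded. For $\kappa\epsilon\ge1$ we have $\Gamma=\Theta(\sqrt\epsilon/\kappa)$.

**Remark 2** *Random labels are not essential to Theorem 8. Split each point into $M$ equally likely copies, and take the concepts that label exactly the prescribed fraction of the copies with 1. A learner that ignores the copy index keeps its error. For a uniformly chosen such concept, the law of $n+1$ examples approaches that of the original source with independent copy indices, in total variation as $M\to\infty$. The lower bound therefore holds for a concept class under a known distribution, which is the setting of [5].*

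### 5.3 Testing on a different distribution

The preceding upper bounds use the exchangeability of training and test examples. Without it, the overhead must grow with $m$. Put $\sigma^2=\eta(1-\eta)/\theta^2$. The upper bound below applies the standard unbiased label correction [14] to the learner as a whole.

**Theorem 9**

1. *Let $0<\alpha\le1$ and $n\ge\max(m,\,4\sigma^2m^2/\alpha^2)$. For every $A$ using $m$ clean examples there is a $B$ using $n$ noisy examples such that, for every source and every instance, their probabilities of predicting 1 differ by at most $\alpha$. Hence their errors differ by at most $\alpha$ under every test distribution.*
2. *For $m\ge3$ and $\eta>0$, there is a problem with separate sampling and test distributions for which $m$ clean examples give error below $1/20$, while $n\le\sigma^2m^2/18$ noisy examples leave worst-case error at least $1/4$.*

*Proof.* 1) Fix the test instance and the $n$ training instances. For $y\in\{0,1\}^n$, let $F(y)$ be the probability that $A$ predicts 1 when given $m$ of these examples, drawn without replacement and labeled by $y$. Extend $F$ multilinearly to $\mathbb R^n$.

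A nonempty index set $S$ is contained in the subsample with probability at most $(m/n)^{|S|}$. Thus the mixed derivatives satisfy $|\partial_SF(y)|\le\frac12(2m/n)^{|S|}$ at the vertices of the cube.

Given the clean labels $y$, the variables $W_i=(\hat Y_i-\eta)/\theta$ are independent, with means $y_i$ and variance $\sigma^2$. Expanding around $y$,
$$E(F(W)-F(y))^2=\sum_{S\ne\emptyset}\sigma^{2|S|}(\partial_SF(y))^2\le\frac{e^{4\sigma^2m^2/n}-1}4\le\alpha^2.$$
Let $B$ predict 1 with probability $F(W)$ truncated to $[0,1]$. Truncation cannot increase the distance from $F(y)$. Averaging over the clean sample proves the claim.

2) Concentrate the sampling distribution on $x_1$ and the test distribution on $x_2$. In one case both labels are always 0. In the other, $x_1$ has label 1 with probability $3/m$, and $x_2$ has label 1. Checking for a positive clean example gives error at most $e^{-3}$.

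The divergence between the two noisy samples is at most $9n/(\sigma^2m^2)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The error in one of the two cases is therefore at least $1/4$. □

## 6 Conclusions and open problems

When training and test examples share a distribution, the factor by which classification noise increases the sample size is bounded in terms of the accuracy and the noise rate alone. It is logarithmic when the error may grow by a constant factor, and nearly linear in $1/\alpha$ when the error may grow only by a small $\alpha$.

Several questions remain. Theorems 7 and 8 differ by a factor $\ln(e+\kappa\epsilon)$, and we do not know which is tight when $\kappa\epsilon$ is large. The exact form of the additive term as $\eta\to0$ is also open. Our bounds concern expected error and a known noise rate; it would be useful to have the optimal dependence on a confidence parameter, and a version for unknown $\eta$. Finally, Lemma 2 solves a game of exponential size. An efficient conversion for all learners would learn noisy parities in polynomial time, so one should look for natural families of learners that admit one.

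## A Appendix

*Proof of Lemma 1*

The function $f$ is concave and symmetric about $1/2$, with $f(0)=0$ and $f'(0)=D$. By Pinsker's inequality, $f(1/2)=\ln2-\mathcal H(\eta)\ge\theta^2/2$. These facts give both bounds on $f$. The ratio $D/\theta^2=2\,\mathrm{artanh}(\theta)/\theta$ increases with $\theta$ and equals $2\ln3<2.2$ at $\theta=1/2$. This proves part 1.

For the other parts it suffices to consider $p\le1/2$. For every $a>0$,
$$\lambda\mathcal H(p)-ap\le\lambda p\ln(e/p)-ap\le\lambda e^{-a/\lambda}.$$
Taking $a=\theta^2$ proves part 2.

For part 3, choose $p_0\in(0,1/2]$ such that $f(p)\ge(1-\sigma)Dp$ on $[0,p_0]$, and use $a=(1-\sigma)D$ there. On $[p_0,1/2]$ we have $\lambda\mathcal H(p)\le f(p)$ whenever $\lambda\le\lambda_0=f(p_0)/\ln2$. □

*Proof of Fact 1*

If $ky\le1$, split the integral defining $\Psi$ at $y$ and $1/k$. Since $\beta\le2$,
$$\Psi(y)=y\Big(1+\ln\frac1{ky}+\beta\Big)\le6y\ln\Big(1+\frac1{ky}\Big).$$
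If $ky>1$, then $(ky)^{1-1/\beta}=(ky)^{1/(\Lambda+1)}\le e$. Therefore
$$k\Psi(y)=1+\int_1^{ky}z^{-1/\beta}dz+\beta(ky)^{1-1/\beta}\le1+e\Lambda+2e\le10\Lambda.$$
In this case $y\ln(1+1/(ky))\ge(\ln2)/k$, and the claim follows. □
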